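# Understanding Mode Averaging in Closed-Loop Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares behavioral cloning averages the actions demonstrated at a state, and an average of valid actions is often invalid. We prove that frequent replanning removes this obstruction. Consider a smooth control-affine system and any expert with bounded actions whose states have a density. The deterministic least-squares policy, trained on jittered observations, reproduces the expert's state distribution in total variation as the dataset grows and the replanning period shrinks. The number of modes is arbitrary, and the dynamics may be unknown and unstable. For data of bounded variation in dimension $d$, the error from $n$ demonstrations is $O(n^{-1/(d+2)})$, and no generative policy has a better rate. For data with one integrable derivative, the population policy needs no jitter. We also find the exact exponent of the closed-loop trade-off between Lipschitz constant and mass between modes, which a deterministic policy attains. Sampling keeps one provable advantage: it can tolerate exponentially larger action errors than averaging.

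## 1 Introduction

Behavioral cloning fits a policy to recorded state–action pairs. If half of the demonstrations pass an obstacle on the left and half on the right, a least-squares fit heads straight for it. This *mode averaging* is the usual argument for generative policies [2]. Mazza et al. [1] quantify what such policies pay to keep modes apart at a fixed state. In particular, an $L$-Lipschitz sampler that covers two separated modes puts mass of order at least $1/L$ on the "bridge" between them.

Experiments support this picture only in part. In [1], regression fails on open-loop navigation and on a bimodal grasping task, yet it is competitive on simulation benchmarks, where it replans every two actions. Pan et al. [3] find that it even produces behavior as diverse as that of flow policies. Both papers point to a scarcity of multimodality in the data.

Flow matching suggests another mechanism: the conditional mean velocity satisfies the same continuity equation as the demonstrations [4–7]. That identity concerns an exact velocity field in continuous time. A robot learns from finitely many demonstrations, executes action chunks, and acts through dynamics that it does not know. The averaged field may be discontinuous and the system unstable, so the identity alone gives no guarantee. We ask whether regression nevertheless imitates a truly multimodal expert.

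**Contribution.** Theorem 1 gives a finite-sample closed-loop guarantee for least squares, with no assumption on the modes or on stability. It implies consistency for every expert whose states have a density, and minimax optimality among all policies for data of bounded variation (Corollary 1). Proposition 1 treats regression without data augmentation. Proposition 2 replaces the $1/L$ law of [1] by an exponential law in closed loop, with matching exponents. Proposition 3 separates averaging from sampling by their tolerance to errors.

**Structure of the paper.** Section 2 defines the setting and Section 3 states the results. Section 4 tests the hypotheses on explicit examples. Notation, proofs and related work are in the appendices.

## 2 Background

**Dynamics and demonstrations.** The state $S_t\in\mathbb R^d$ obeys
$$\dot S_t=g(S_t)A_t,\qquad 0\le t\le T,$$
where the matrix field $g$ is $C^2$ and bounded together with its first two derivatives. The first coordinate of every action equals $1$, so the first column of $g$ is the drift. *Position control* is the case in which the remaining coordinates are the velocity.

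An *expert* is any jointly measurable process $(S_t,A_t)$ that obeys the dynamics and satisfies $|A_t|\le V$ and $\mathbb E|S_t|^{d+1}\le R$. It may be random, history dependent and discontinuous. Unless stated otherwise, constants $C$ depend only on the dimensions, the bounds on $g$, $V$ and $R$. They do not depend on $T$.

**Regularity of the data.** We assume that each $S_t$ has a density $\rho_t$, and set
$$m_{t,s}(x)=\rho_t(x)\,\mathbb E[A_{t+s}\mid S_t=x],\qquad 
\omega_t(\sigma)=\sup_{|z|\le\sigma}\|m_{t,0}(\cdot+z)-m_{t,0}\|_1 .$$
The first coordinate of $m_{t,s}$ is $\rho_t$. For every such expert, $\omega_t\le 2V$ and $\omega_t(\sigma)\to0$ as $\sigma\to0$.

**Least-squares policies.** Let $T=Nh$ with $h\le1$. At time $kh$ the policy observes its state $Y_k$ and executes a chunk $(\bar a_s(Y_k))_{0\le s\le h}$ open loop. The rollout starts from $Y_0\sim\rho_0$.

Let $Z$ have density proportional to $\exp(-\sqrt{1+|z|^2})$, and let $\varphi_\sigma$ be the density of $\sigma Z$. We add the *jitter* $\sigma Z$ to the training observations and leave the actions unchanged. Given $n$ independent demonstrations, the minimizer of the squared loss is then
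$$\bar a_s(x)=\frac{\sum_{i}\varphi_\sigma(x-S^i_{kh})\,A^i_{kh+s}}{\sum_{i}\varphi_\sigma(x-S^i_{kh})}.\tag{1}$$
This is the *clocked* policy. The *unclocked* policy pools the data over time, as in [1], so both sums also run over $0\le k<N$. Both policies are deterministic, and neither uses $g$.

## 3 Main Results

**Mode averaging with finitely many demonstrations.** In the next statement, laws of rollouts are conditional on the dataset, and the expectation of a distance is taken over the dataset.

**Theorem 1 (Least squares imitates multimodal experts).** *For $0<\sigma\le1$, let*
$$\varepsilon=\omega_0(\sigma)+\int_0^T\omega_t(\sigma)\,dt+(1+T)\Big(\sigma+\frac1{\sqrt{n\sigma^d}}+\frac h{\sigma^2}\Big).$$

1. *The clocked policy satisfies $\mathbb E\,\mathrm{TV}(\operatorname{Law}Y_k,\rho_{kh})\le C(\varepsilon+\omega_{kh}(\sigma))$ for every $k\le N$.*
2. *For the unclocked policy there is a random index $\tau$ with $\mathbb E\tau\le N$ and $\mathbb E\,\mathrm{TV}(\operatorname{Law}Y_\tau,\rho_T)\le C(\varepsilon+\omega_T(\sigma))$.*
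3. *For every $r>0$, the probability that the rollout leaves the $r$-neighborhood of the demonstrated trajectories before time $T$ (clocked) or $\tau h$ (unclocked) is at most $C\varepsilon+CNe^{-r/(2\sigma)}$.*

Thus the policy avoids obstacles that the demonstrations clear by a margin, and it reaches each outcome with nearly the expert's probability. Individual averaged actions need not belong to any mode. The randomness of the initial state selects the mode, and replanning amplifies that choice.

The proof does not compare trajectories, which would cost a factor exponential in $T$. It shows that the policy almost transports the smoothed dataset from one replanning time to the next. The unknown dynamics enter only through a commutator, which can be bounded without differentiating the data.

**Corollary 1 (Universal consistency and minimax optimality).**

1. *If $\sigma\to0$, $n\sigma^d\to\infty$ and $h/\sigma^2\to0$, then $\varepsilon+\omega_T(\sigma)\to0$ for every expert whose states have a density.*
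2. *Suppose that $\omega_t(\sigma)\le\Lambda\sigma$ for all $t$ and $\sigma$. With $\sigma=n^{-1/(d+2)}$ and $h\le\sigma^3$, the errors in parts 1 and 2 of Theorem 1 are at most*
$$C(1+\Lambda)(1+T)\,n^{-1/(d+2)}.$$
3. *There are $\Lambda,V,R,c>0$, depending only on $d$, with the following property. Under position control with $T=1$, every learning rule has expected total-variation error at least $c\,n^{-1/(d+2)}$ in its final state, for some expert as in part 2. The rule may know $g$ and $\rho_0$, and may output any stochastic, history-dependent policy.*

The hypothesis in part 2 means that the functions $m_{t,0}$ have uniformly bounded variation. It allows uniform starts in a box and abrupt switches between modes.

**Mode averaging without jitter.** We next consider the unsmoothed population minimizer $\bar a_s=m_{kh,s}/\rho_{kh}$. In its unclocked version, numerator and denominator are summed over $k<N$. Off the data, the policy may be any bounded measurable function.

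**Definition 1.** A rollout *$\delta$-tracks* the laws $p_0,\dots,p_N$ if there is a random index $\tau$ such that
$$\mathbb E\sum_{k<\tau}\mathbf 1_B(Y_k)\le\sum_{k<N}p_k(B)\quad\text{for all measurable }B,\qquad \mathrm{TV}(\operatorname{Law}Y_\tau,p_N)\le\delta .$$
For a clocked policy, the clock counts as part of the state. Tracking then implies $\Pr(\tau=N)\ge1-\delta$ and $\mathrm{TV}(\operatorname{Law}Y_k,p_k)\le\delta$ for every $k\le N$.

**Proposition 1 (One derivative suffices).** *Suppose that the family $\{m_{t,s}\}$ is relatively compact in $W^{1,1}(\mathbb R^d)$. Then both unsmoothed policies $\delta_h$-track $(\rho_{kh})_{k\le N}$, where $\delta_h\to0$ as $h\to0$.*

*The hypothesis holds if $A_t=\alpha_\Theta(t,S_t)$ for a latent variable $\Theta$, the maps $g$ and $\alpha_\theta(t,\cdot)$ are uniformly bounded in $C^3$, and the conditional density $\rho_0^\Theta$ of $S_0$ satisfies $\mathbb E\|\rho_0^\Theta\|_{W^{1,1}}<\infty$.*

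The variable $\Theta$ may index a continuum of modes, and the densities may vanish. Section 4 shows that $W^{1,1}$ cannot be weakened to bounded variation here.

**The stretch–bridge trade-off in closed loop.** For the remaining two results we use position control in discrete time. A demonstration is a random sequence $(\Gamma_k)$ with $|\Gamma_{k+1}-\Gamma_k|\le\ell$. Its law is arbitrary and need not have a density. An *$L$-Lipschitz policy* generates
$$Y_0=\Gamma_0+W,\qquad Y_{k+1}=Y_k+G_k(Y_k,U_k),$$
where $\Gamma_0$, the offset $W$ and the noises $U_k$ are independent. Each $G_k$ is $L$-Lipschitz in the state and noise jointly. The *bridge mass at tolerance $r$* is
$$B=\sup_k\ \inf_{\text{couplings}}\Pr(|Y_k-\Gamma_k|>r).$$
It counts both off-support states and misallocated mode probability.

Noise with a gap in its support would trivialize the question. We say that $W$ has *scale at most $s$* if it has a density and $\mathbb E|f(W)-\mathbb Ef(W)|\le s\,\mathbb E|\nabla f(W)|$ for all Lipschitz $f$. Standard Gaussians have scale at most $\sqrt{\pi/2}$ in every dimension. The vector $Z$ has finite scale because it is log-concave [22].

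**Proposition 2 (Exact exponent).** *Let $\sigma=\ell/\log(1+L)$.*

1. *For every law of $\Gamma$, there is a deterministic $L$-Lipschitz policy with offset $W=\sigma Z$ such that*
$$B\le3\,(1+r/\sigma)^{d-1}(1+L)^{-r/\ell}.$$
2. *Let $\Gamma_k=\pm(k\ell,0,\dots,0)$ for all $k\ge0$, with a single fair sign. Every $L$-Lipschitz policy whose offset and noises have scale at most $\kappa\sigma$ satisfies*
$$B\ge\big(2+6\kappa(1+L)^{1+r/\ell}\big)^{-1}.$$

For fixed $d$, $L$ and $\kappa$, both bounds are $(1+L)^{-(1+o(1))r/\ell}$ as $r/\ell\to\infty$. In the worst case, fresh noise at every step does not improve the exponent, and additional modes do not worsen it. The policy in part 1 integrates the least-squares velocity field over each chunk.

**What sampling provides.** The results so far concern exact minimizers. We now perturb the actions. Let $p_k$ be the law of $\Gamma_k+\sigma Z$, and consider the conditional law of $\Gamma_{k+1}-\Gamma_k$ given $\Gamma_k+\sigma Z=Y_k$. The *averaging* policy plays its mean, and the *sampling* policy draws from it. Both start from $p_0$.

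**Proposition 3 (Exponential separation in robustness).** *There are absolute constants $\sigma_0,c,C>0$ such that, for $\sigma\le\sigma_0$ and $\ell\le\sigma^2$, there are goal-reaching tasks on the two-dimensional torus, with arbitrarily large horizon $N$, for which the following hold.*

1. *The averaging policy fails with probability at most $Ce^{-1/\sigma}$.*
2. *After adding a suitable $\ell$-Lipschitz action error of size at most $\ell e^{-cN\ell}$, it fails with probability at least $0.9$.*
3. *The sampling policy fails with probability at most $Ce^{-1/\sigma}$ under arbitrary action errors of size at most $\sigma/N^2$.*

In the example, averaging two opposite translations produces a shear. Alternating shears are chaotic, although no translation amplifies errors.

## 4 Examples

**Q1: can the squared loss be replaced?** Under position control, let $S_t=sZ+ta_\Theta$ for $t\le1$, where $\Theta$ takes finitely many values with probabilities $w$. This expert satisfies the hypothesis of Proposition 1. Suppose that a loss maps conditional weights $w'$ to an action $\mathsf m(w')$, where $\mathsf m$ is continuous at $w$ and $\Delta=|\mathsf m(w)-\sum_jw_ja_j|>0$.

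At every state, the conditional weights are within a factor $\exp(2\max_j|a_j|/s)$ of $w$. For large $s$, every action played is therefore within $\Delta/2$ of $\mathsf m(w)$, and $|\mathbb EY_N-\mathbb ES_1|\ge\Delta/2$ for all $h$. The states $Y_N$ are uniformly integrable, so their laws do not converge to $\rho_1$.

Hence the mean is the only continuous rule that works for all experts. The $L_1$ loss already fails for two actions with weights $2/3$ and $1/3$. The same argument shows that least squares fails for dynamics $\dot S=u(A)$ whenever $u$ is continuous and not affine.

**Q2: is a density needed?** From a fixed initial state, a deterministic policy produces one trajectory. If the expert has two equally likely endpoints, the error is at least $1/2$.

**Q3: does jitter matter?** Let $S_0$ be uniform on $[-1,1]$, and let $S_t=S_0\pm t$ with an independent fair sign and $T=1$. The unsmoothed clocked policy rests on $|x|<1-t$ and moves outward on the rest of the support. Points with $1-kh<|x|<1-(k-1)h$ rest until time $kh$, and end in the set $2-2kh<|x|<2-(2k-1)h$.

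These sets cover half of $[-2,2]$, on which $\rho_1$ is uniform. The error is therefore $1/2$ for every $h$, although the data have bounded variation. With jitter, Corollary 1 applies.

## 5 Conclusion

An invalid average at one state does not imply failure in closed loop. With diffuse states and frequent replanning, least squares reproduces the state distribution of an arbitrarily multimodal expert, and for data of bounded variation it does so at the optimal rate. Generative policies remain useful when starts are fixed, when chunks are long, or when action errors are adversarial.

**Limitations and future work.** The guarantees concern state distributions rather than the law of whole trajectories. They assume full state observation and smooth dynamics, which excludes impacts. The rate is optimal in $n$ only, and $\Lambda$ can be large if the expert funnels states into a thin set. We analyze the exact minimizer of the squared loss and report no experiments. In particular, the results do not cover networks trained with the $L_1$ reconstruction loss used in [1]. It remains open whether unsmoothed regression converges weakly for all data of bounded variation.

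## A Notation, Definitions, and Known Results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\operatorname{avg}$ for a normalized integral, and $\operatorname{avg}_s$ for the average over $s\in[0,h]$. For measures of equal mass, $\mathrm{TV}(\mu,\nu)$ is the mass of $(\mu-\nu)_+$. We identify densities with measures. The constant $v=1+V\sup|g|$ bounds all speeds.

The kernel $\varphi_\sigma$ is proportional to $e^{-U}$, where $U(z)=\sqrt{1+|z|^2/\sigma^2}$ satisfies $|\nabla U|\le1/\sigma$ and $0\preceq\nabla^2U\preceq I/\sigma^2$. Comparison with the density proportional to $e^{-|z|}$ gives
$$\Pr(|Z|>u)\le3(1+u)^{d-1}e^{-u}.\tag{2}$$

We use Kirszbraun's extension theorem, Besicovitch's covering theorem, the Kolmogorov–Riesz compactness criterion, and the following facts.

**(P1)** If $\xi$ is $\frac12$-Lipschitz, then $F=\mathrm{id}+\xi$ is a bi-Lipschitz bijection of $\mathbb R^d$, with Jacobian $J\in[2^{-d},2^d]$ almost everywhere. It pushes $(p'\circ F)J$ forward to $p'$.

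**(P2)** A function $u\in W^{1,1}$ is approximately differentiable almost everywhere, with differential $Du$, and $Du=0$ almost everywhere on $\{u=0\}$. At its Lebesgue points [20, Ch. 3],
$$\operatorname{avg}_{B(x,r)}|u-u(x)|\le\int_0^r\operatorname{avg}_{B(x,r')}|Du|\,dr'.$$

**(P3)** Suppose that a weakly continuous curve of probability measures solves the continuity equation for a bounded field that is uniformly Lipschitz in space. Then the flow of that field transports the curve [4, §8.1].

**(P4)** (Assouad [21, Thm. 2.12].) Let laws be indexed by sign vectors, with Kullback–Leibler divergence at most $2$ between neighbors. For every estimator there is a sign vector at which the expected fraction of wrong signs is at least an absolute constant.

## B Proofs

### B.1 Three Lemmas

**Lemma 1 (From one step to a rollout).** *Let $\mu=\sum_{k=0}^{N-1}p_k$ and $\mu'=\sum_{k=1}^Np_k$. The rollout $Y_{k+1}=F(Y_k)$ $\delta$-tracks $(p_k)$ with*
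$$\delta=\mathrm{TV}(\operatorname{Law}Y_0,p_0)+\mathrm{TV}(F_\#\mu,\mu').$$
*For a clocked policy, the last term equals $\sum_k\mathrm{TV}((F_k)_\#p_k,p_{k+1})$.*

*Proof.* Multiply $\mu$ by $\frac{d(F_\#\mu\wedge\mu')}{dF_\#\mu}\circ F$. The resulting measure $\mu^\circ\le\mu$ satisfies $F_\#\mu^\circ\le\mu'$, and $\mu-\mu^\circ$ has mass $\mathrm{TV}(F_\#\mu,\mu')$. Set $\nu=\mu+p_N=p_0+\mu'$.

We define $\tau$ using auxiliary randomness. First, abort at time zero so as to leave the subprobability $\pi_0=\operatorname{Law}Y_0\wedge p_0$. Then, at each visited state, continue, finish or abort with respective probabilities
$$\frac{d\mu^\circ}{d\nu},\qquad\frac{dp_N}{d\nu},\qquad\frac{d(\mu-\mu^\circ)}{d\nu}.$$
Let $\tau$ be the index at which we finish or abort. The surviving law $\pi_k$ of $Y_k$ satisfies $\pi_{k+1}=F_\#(\frac{d\mu^\circ}{d\nu}\pi_k)$. Since $\pi_0+F_\#\mu^\circ\le\nu$, induction on partial sums gives $\sum_k\pi_k\le\nu$.

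Hence $\tau$ is finite, and the occupation measure before $\tau$ is at most $\mu^\circ$. The probability of aborting is at most $\delta$. On the event of finishing, the law of $Y_\tau$ is at most $p_N$. ∎

**Lemma 2 (One averaged step).** *Let $X,X'$ be random vectors with $|X'-X|\le\lambda\sigma$, where $\lambda\le\frac14$. Let $p,p'$ be the densities of $X+\sigma Z$ and $X'+\sigma Z$, and let $b(x)=\mathbb E[X'-X\mid X+\sigma Z=x]$. Let $\zeta$ be a Lipschitz field with $|\zeta|\le\lambda\sigma$ and $|D\zeta|\le\lambda$. Then $F=\mathrm{id}+b+\zeta$ satisfies*
$$\mathrm{TV}(F_\#p,p')\le\|\operatorname{div}(p\zeta)\|_1+5\lambda^2 .$$
*If $\zeta=0$, then also $F_\#p\le e^{5\lambda^2}p'$.*

*Proof.* Write $\langle\cdot\rangle$ for expectation given $X+\sigma Z=x$, and evaluate $\nabla U$ at $x-X$. For any bounded vector $Q$ with $(X,Q)$ independent of $Z$, differentiation gives
$$D\langle Q\rangle=-\big\langle(Q-\langle Q\rangle)\nabla U^{\top}\big\rangle,\qquad|D\langle Q\rangle|\le\|Q\|_\infty/\sigma.\tag{3}$$
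Put $\eta=X'-X-b(x)$. Then $\langle\eta\rangle=0$, $\langle\eta\cdot\nabla U\rangle=-\operatorname{div}b$ and $\langle\nabla U\rangle=-\nabla\log p$. Jensen's inequality and the Hessian bound on $U$ give
$$\begin{aligned}\log\frac{p'(F(x))}{p(x)}&=\log\big\langle e^{U(x-X)-U(x-X-\eta+\zeta)}\big\rangle\\&\ge\langle\nabla U\cdot(\eta-\zeta)\rangle-\frac{\langle|\eta-\zeta|^2\rangle}{2\sigma^2}\ \ge\ -\operatorname{div}b+\zeta\cdot\nabla\log p-\lambda^2 .\end{aligned}$$
The matrix $P=D(b+\zeta)$ has $|P|\le2\lambda\le\frac12$. Since $|\operatorname{tr}P^j|\le|P|^j$ for $j\ge2$, the logarithmic series gives $\log\det(I+P)\ge\operatorname{div}(b+\zeta)-4\lambda^2$. When we add the two bounds, $\operatorname{div}b$ cancels:
$$\log\frac{(p'\circ F)\det DF}{p}\ge\frac{\operatorname{div}(p\zeta)}{p}-5\lambda^2 .$$
Both claims follow from (P1) and $1-u\le-\log u$. ∎

**Lemma 3 (Executing a chunk).** *Write the displacement produced from $x$ by a chunk $a$ with $|a_s|\le V$ as*
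$$\xi(x,a)=h\,g(x)\operatorname{avg}_sa_s+q(x,a).$$
*Then $|\xi|\le vh$ and $|q|\le Ch^2$. With respect to the distance $\mathsf D=|x-x'|+\operatorname{avg}_s|a_s-a'_s|$, the maps $\xi$ and $q$ have Lipschitz constants at most $Ch$ and $Ch^2$.*

*Proof.* Let $y_s,y_s'$ be the two trajectories. We have $|y_s-x|\le vh$, and Gronwall's inequality gives $|(y_s-x)-(y'_s-x')|\le Ch\mathsf D$. As $g$ has two bounded derivatives, the difference between $g(y_s)-g(x)$ and $g(y'_s)-g(x')$ is also at most $Ch\mathsf D$. Now use $q=\int_0^h(g(y_s)-g(x))a_s\,ds$. ∎

### B.2 Finitely Many Demonstrations

**Proof of Theorem 1.** We may assume that $h/\sigma$ is below a small constant, since otherwise $C\varepsilon\ge1$. Fix the dataset and let $p_k=\frac1n\sum_i\varphi_\sigma(\cdot-S^i_{kh})$. Define
$$K(x,y)a=\operatorname{div}_x\big[\varphi_\sigma(x-y)\,(g(x)-g(y))\,a\big],\qquad \hat c_t=\frac1n\sum_iK(\cdot,S_t^i)A_t^i .$$

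*Step 1: one replanning step.* Let $(X_s,a_s)=(S^i_{kh+s},A^i_{kh+s})$ with $i$ uniform. The index $k$ is fixed in the clocked case and uniform in the unclocked case. We use the notation of Lemma 2 with $(X,X')=(X_0,X_h)$, so that the policy is $\bar a_s=\langle a_s\rangle$. Its transition map is $F=\mathrm{id}+b+\zeta$, where
$$\zeta(x)=\int_0^h\big\langle(g(x)-g(X_s))a_s\big\rangle\,ds+q(x,\bar a(x)).$$
By (3) and Lemma 3, the hypotheses of Lemma 2 hold with $\lambda=Ch/\sigma$. With $\hat{\mathbb E}$ denoting the average over the random indices,
$$p\zeta=\int_0^h\hat{\mathbb E}\big[\varphi_\sigma(x-X_0)(g(x)-g(X_s))a_s\big]\,ds+pq .$$
Here $|\operatorname{div}(pq)|\le Cph^2/\sigma$. We may replace $X_0$ by $X_s$ inside the kernel, because
$$\|\varphi_\sigma(\cdot-X_0)-\varphi_\sigma(\cdot-X_s)\|_{W^{1,1}}\le Ch/\sigma^2.$$
Lemma 2 therefore yields
$$\mathrm{TV}(F_\#p,p')\le\int_0^h\big\|\hat{\mathbb E}\,K(\cdot,X_s)a_s\big\|_1\,ds+\frac{Ch^2}{\sigma^2}.$$
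In the clocked case, sum over $k$. In the unclocked case, multiply by $N$ and use the triangle inequality. By Lemma 1, both rollouts $\delta$-track $(p_k)$ with
$$\delta\le\|p_0-\rho_0\|_1+\int_0^T\|\hat c_t\|_1\,dt+\frac{CTh}{\sigma^2}.\tag{4}$$

*Step 2: bias.* The factor $g(x)-g(y)$ compensates for the derivative of the kernel:
$$|K(x,y)|\le C\Big(1+\frac{|x-y|}\sigma\Big)\varphi_\sigma(x-y).\tag{5}$$
Moreover, $\int K(x,y)\,dy=\operatorname{div}(g-\varphi_\sigma*g)(x)=O(\sigma)$. With $m=m_{t,0}$, the mean over datasets is thus
$$\mathbb E\hat c_t(x)=\int K(x,y)\,(m(y)-m(x))\,dy+O(\sigma|m(x)|).$$
By (5) and $\omega_t(u\sigma)\le(1+u)\omega_t(\sigma)$, we get $\|\mathbb E\hat c_t\|_1\le C(\omega_t(\sigma)+\sigma)$.

*Step 3: sampling error.* Independence, the Cauchy–Schwarz inequality, (5) and the moment bound give
$$\mathbb E\|\hat c_t-\mathbb E\hat c_t\|_1\le\frac C{\sqrt n}\Big(\int(1+|x|)^{d+1}\,\mathbb E|K(x,S_t)|^2\,dx\Big)^{1/2}\le\frac C{\sqrt{n\sigma^d}} .$$
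The same two estimates for the kernel $\varphi_\sigma$ give
$$\mathbb E\|p_k-\rho_{kh}\|_1\le C\big(\omega_{kh}(\sigma)+(n\sigma^d)^{-1/2}\big).\tag{6}$$

*Step 4: conclusion.* By (4), $\mathbb E\delta\le C\varepsilon$. Parts 1 and 2 follow from Definition 1 and (6). For part 3, the state moves by at most $vh\le\sigma$ during a chunk. Tracking bounds the expected number of indices $k<\tau$ at which $Y_k$ is farther than $r-\sigma$ from the demonstrations by $N\Pr(\sigma|Z|>r-\sigma)$. Now apply (2), and recall that $\Pr(\tau\ne N)\le\delta$ in the clocked case. ∎

**Proof of Corollary 1.** Part 1 follows from dominated convergence, and part 2 by substitution.

For part 3, divide the unit cube into cubes of side $a=1/\lceil n^{1/(d+2)}\rceil$, with lower corners $x_j$. Fix a nonzero Lipschitz function $\psi$ supported in the unit cube, with $\int\psi=0$ and $|\psi|\le\frac12$. For signs $\epsilon_j$, consider the density
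$$q_\epsilon(x)=1+a\sum_j\epsilon_j\,\psi\big((x-x_j)/a\big)$$
on the unit cube. Let $S_0$ be uniform, let $S_1\sim q_\epsilon$ be independent of it, and put $S_t=(1-t)S_0+tS_1$.

Condition on the endpoint with the smaller coefficient. This exhibits $m_{t,0}$ as a mixture of functions of uniformly bounded variation, each rescaled by a factor in $[\frac12,1]$. Hence $\omega_t(\sigma)\le\Lambda\sigma$, with $\Lambda$ depending only on $d$.

The data consist of $n$ samples from $q_\epsilon$ and independent uniform variables. Flipping one sign gives Kullback–Leibler divergence at most $2na^{d+2}\le2$. Since $g$ and $\rho_0$ are fixed, the final-state law $\hat q$ of the learned policy is an estimator of $q_\epsilon$. Let $q_{\hat\epsilon}$ be the candidate closest to it. By (P4), for some $\epsilon$,
$$2\,\mathbb E\,\mathrm{TV}(\hat q,q_\epsilon)\ge\mathbb E\,\mathrm{TV}(q_{\hat\epsilon},q_\epsilon)\ge c\,a^{-d}a^{d+1}=ca.\qquad∎$$

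### B.3 Regression Without Jitter

**Proof of Proposition 1.** Let $(m_s,\rho,\rho')$ denote $(m_{kh,s},\rho_{kh},\rho_{(k+1)h})$ in the clocked case, and its average over $k$ in the unclocked case. The policy is $\bar a_s=m_s/\rho$. Let $F=\mathrm{id}+\xi$ be its transition map. By Lemma 1 it suffices to prove $\mathrm{TV}(F_\#\rho,\rho')=o(h)$, uniformly in $k$. Set
$$j=g\operatorname{avg}_sm_s,\qquad b=j/\rho,\qquad G=\rho+\operatorname{avg}_s|Dm_s|,$$
so that $\xi=hb+q$ in the notation of Lemma 3.

*Step 1: consequences of compactness.* Each $m_s$ lies in the closed convex hull $\mathcal C$ of $\{m_{t,s}\}$, which is compact in $W^{1,1}$. We claim that, uniformly,

- (a) the $L^1$ moduli of continuity of $\nabla\rho$ and $\operatorname{div}j$ tend to zero;
- (b) $\|\rho'-\rho+h\operatorname{div}j\|_1=o(h)$;
- (c) $\int G\min(1,hG/\rho)=o(1)$.

Claim (a) is immediate. For (b), the dynamics give $\rho_{t+h}-\rho_t=-\int_0^h\operatorname{div}(g\,m_{t+s,0})\,ds$. Tested against a Lipschitz function, $m_{t+s,0}-m_{t,s}$ is $O(s)$. By compactness it tends to zero in $W^{1,1}$ as $s\to0$, uniformly in $t$. This proves (b).

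For (c), let $m\in\mathcal C$ have first coordinate $m^1$. Since $|m|\le Vm^1$, (P2) shows that $\int(|Dm|-um^1)_+$ decreases to zero as $u\to\infty$. By Dini's theorem the convergence is uniform on $\mathcal C$. By convexity, $\int(G-u\rho)_+\to0$ uniformly. Now take $u=h^{-1/4}$ in
$$G\min(1,hG/\rho)\le2(G-u\rho)_++4u^2h\rho.$$

*Step 2: a set on which $F$ is injective.* Let $M_r(x)=\sup_{r'\le r}\operatorname{avg}_{B(x,r')}G$. Averaging (P2) over $s$ gives, for almost every $x$ and all $r$,
$$\operatorname{avg}_{y\in B(x,r)}\operatorname{avg}_s|m_s(y)-m_s(x)|\le rM_r(x).\tag{7}$$
We work on $\{\rho>0\}$ and discard null sets. Put $\mu_r=M_r/\rho\ge1$. For $r=|x-y|$, apply (7) at $x$ and at $y$, and average over $B(x,r)\cap B(y,r)$. Since
$$|\bar a_s(x)-\bar a_s(y)|\le\frac{(1+V)\,|m_s(x)-m_s(y)|}{\max(\rho(x),\rho(y))},$$
Lemma 3 gives
$$|\xi(x)-\xi(y)|+h^{-1}|q(x)-q(y)|\le C_0\,h\,r\,(\mu_r(x)+\mu_r(y)).\tag{8}$$
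Let $r_0=4vh$ and $E=\{\mu_{r_0}\le1/(4C_0h)\}$. Then $\xi$ is $\frac12$-Lipschitz on $E$: use (8) if $r\le r_0$, and $|\xi|\le vh$ otherwise. By Kirszbraun's theorem, $F|_E$ extends to a map as in (P1). Let $J$ be its Jacobian. Then
$$\mathrm{TV}(F_\#\rho,\rho')\le\int_{E^c}\rho+\int_E\big|\rho-(\rho'\circ F)J\big|.\tag{9}$$

*Step 3: the first term of (9).* For almost every $x\notin E$ with $\rho(x)>0$, choose a ball $B$ centered at $x$, of radius at most $r_0$, with $\operatorname{avg}_BG\ge M_{r_0}(x)/2$. By (7) and the definition of $E$,
$$\operatorname{avg}_B\rho\le\rho(x)+r_0M_{r_0}(x)\le Ch\operatorname{avg}_BG.$$
Besicovitch's theorem gives a subcover of bounded overlap. Its union $O$ satisfies $\int_O\rho\le C_1h\int_OG$. Absorb the part where $2C_1hG\le\rho$ into the left side. By (c),
$$\int_{E^c}\rho\le2C_1h\int_{\{2C_1hG>\rho\}}G=o(h).$$

*Step 4: the second term of (9).* The quotient rule gives $|Db|\le CG/\rho$. In (8), let $y\to x$ in the approximate sense. Each $\mu_r$ is approximately continuous almost everywhere, and $\mu_r$ decreases to $G/\rho$ as $r\to0$. Hence $|Dq|\le Ch^2G/\rho$ almost everywhere on $E$. Since $1\le G/\rho\le C/h$ there,
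$$(1-h\operatorname{div}b)\,J=1+O(h^2G^2/\rho^2).\tag{10}$$

Next let $\psi=\operatorname{div}j$ and $P(x,y)=\rho(x)-\rho(y)-\nabla\rho(y)\cdot(x-y)$, and define
$$H(x)=\operatorname{avg}_{y\in B(x,2r_0)}\big(|P(x,y)|+h|\nabla\rho(y)-\nabla\rho(x)|+h|\psi(y)-\psi(x)|\big).$$
By (a), $\|H\|_1=o(h)$. For $x'=F(x)$ and any $y$,
$$P(x',x)=P(x',y)-P(x,y)+(\nabla\rho(y)-\nabla\rho(x))\cdot(x'-x).$$
Average this identity, and the triangle inequality for $\psi$, over $y\in B(x,r_0)$. We obtain
$$|P(x',x)|+h|\psi(x')-\psi(x)|\le C(H(x)+H(x')).$$
As $J\ge2^{-d}$, the right side has integral $o(h)$ over $E$. Combining this with (b),
$$\rho'\circ F=\rho+\nabla\rho\cdot\xi-h\operatorname{div}j+\mathcal R=\rho\,(1-h\operatorname{div}b)+O(h^2G)+\mathcal R,$$
where $\int_E|\mathcal R|=o(h)$. By (10), the second term of (9) is at most $Ch^2\int_EG^2/\rho+o(h)$. This is $o(h)$ by (c).

*Step 5: the sufficient condition.* Given $\Theta=\theta$, the expert follows a flow $\Phi^\theta_t$. Thus $m_{t,s}=\mathbb E[\mathcal T^\Theta_{t,s}\rho_0^\Theta]$, where $\mathcal T^\theta_{t,s}$ composes a function with $(\Phi_t^\theta)^{-1}$ and multiplies it by the Jacobian and the future action. The multipliers, and the displacements of the flows and their inverses, are uniformly bounded in $C^2$ on $[0,T]$.

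These operators are therefore uniformly bounded on $W^{1,1}$. They send a fixed $C_c^\infty$ function to a bounded set of $C^2$ functions with common compact support. By density, the orbit of every $W^{1,1}$ function is relatively compact. For each $\theta$, the translation moduli and tails of $\mathcal T^\theta_{t,s}\rho^\theta_0$ in $W^{1,1}$ thus vanish uniformly in $(t,s)$. They are dominated by a constant times $\|\rho_0^\theta\|_{W^{1,1}}$. Dominated convergence and the Kolmogorov–Riesz criterion finish the proof. ∎

### B.4 The Stretch–Bridge Trade-Off

**Proof of Proposition 2.** For part 1, interpolate $\Gamma$ linearly and let $b_t(x)=\mathbb E[\dot\Gamma_t\mid\Gamma_t+\sigma Z=x]$. This field is bounded, and it is $(\ell/\sigma)$-Lipschitz by (3). The laws of $\Gamma_t+\sigma Z$ solve its continuity equation, so by (P3) its flow transports them.

Let $G_k$ be the displacement of this flow over $[k,k+1]$. By Gronwall's inequality its Lipschitz constant is at most $e^{\ell/\sigma}-1=L$. Then $Y_k$ has the law of $\Gamma_k+\sigma Z$, and (2) gives the bound.

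For part 2, assume $B<\frac12$ and take $k=\lceil(r+\sigma)/\ell\rceil$. Let $f$ be the first coordinate of $Y_k$, clipped to $[-\sigma,\sigma]$. If $|Y_k-\Gamma_k|\le r$, then $f=\pm\sigma$ with the sign of the demonstration. So each of the values $\pm\sigma$ has probability at least $\frac12-B$, and $\Pr(|f|<\sigma)\le B$. In particular, $\mathbb E|f-\mathbb Ef|\ge\sigma(1-2B)$.

The function $f$ is $(1+L)^k$-Lipschitz in $W$ and $L(1+L)^{k-1-i}$-Lipschitz in $U_i$. These constants sum to at most $2(1+L)^k$. Its gradient vanishes almost everywhere on $\{|f|=\sigma\}$. Integrate out the independent inputs one at a time and apply the scale inequality to each. This gives
$$\sigma(1-2B)\le\mathbb E|f-\mathbb Ef|\le2\kappa\sigma(1+L)^kB .$$
Finally, $(1+L)^k\le e\,(1+L)^{1+r/\ell}$. ∎

### B.5 Robustness

**Proof of Proposition 3.** We work on $(\mathbb R/2\pi\mathbb Z)^2$ with coordinates $(x,y)$. Formula (3) and Lemma 2 hold there with the same proofs, once $\langle\cdot\rangle$ also averages over the lifts of $X$ to $\mathbb R^2$.

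*The task.* Fix a large absolute constant $A_0$, an odd integer $M\ge1/\sigma$, and phases $\theta_1,\dots,\theta_M$. A demonstration starts uniformly and has three parts.

- It waits for $\lceil C_2M/\ell\rceil$ steps, where $C_2$ is chosen below.
- It performs $M$ stages. In an odd stage $j$, it draws a sign with mean $\sin(y+\theta_j)$ and makes $\lceil A_0/\ell\rceil$ horizontal steps of length $\ell$ in that direction. Even stages exchange the two coordinates.
- It moves horizontally to the line $x=\pi$ by the shorter route, using $\lceil\pi/\ell\rceil$ steps of length $\min(\ell,|x-\pi|)$.

The goal is to end with $|x-\pi|\le\pi/2$. The horizon satisfies $M\le N\le CM/\ell$.

*Part 1.* The demonstrated state remains uniform until the last part. In an odd stage, the averaged action is therefore $(\ell c_\sigma\sin(y+\theta_j),0)$, where $c_\sigma=\mathbb E\cos(\sigma Z_2)\ge\frac12$ for small $\sigma_0$. Over the stage, the averaging policy performs the shear
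$$(x,y)\mapsto(x+A\sin(y+\theta_j),\,y),\qquad A\ge A_0/2,$$
and even stages are analogous. Shears preserve the uniform law. In the last part, Lemma 2 with $\lambda=\ell/\sigma$ and $\zeta=0$ gives $\operatorname{Law}Y_N\le e^{5(\pi+1)}p_N$. By (2), the failure probability is at most $Ce^{-1/\sigma}$.

*Part 2.* By reflection symmetry, the averaging policy preserves the line $x=0$ during the last part. We show that the points sent to this line are exponentially dense in most of the torus.

Take independent uniform phases and a vertical segment of length $w_0=\pi2^{-M}$. Lift it to $\mathbb R^2$. Let $w_j$ be the extent of its image after stage $j$, in the coordinate moved by that stage. Before stage $j$, choose two points of the curve whose other coordinates differ by $D=\min(1,w_{j-1})$. After the stage, their moved coordinates differ by
$$u+2A\sin(D/2)\cos(\theta_j+u'),$$
where $u,u'$ depend only on earlier phases. Since $\sup_u\mathbb E|u+\cos\theta_j|^{-1/4}<\infty$,
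$$\mathbb E\,w_j^{-1/4}\le\gamma\,\big(1+\mathbb E\,w_{j-1}^{-1/4}\big),\qquad\gamma=CA_0^{-1/4}.$$
For $\gamma\le\frac12$, iteration gives $\mathbb E\,w_M^{-1/4}\le4\gamma$. For large $A_0$, Markov's inequality gives $w_M\ge2\pi$ with probability at least $0.95$. In that case the image meets the line $x=0$.

Tile the torus by squares of side $a=2\pi2^{-M}$, and apply this to the central vertical segment of length $a/2$ in each. By averaging, we can fix the phases so that at least 95% of the squares $Q$ contain a point $z_Q$, on that segment, which the shears send to the line. During the wait, add the error
$$\zeta(z)=-\tfrac\ell2\,\chi(z)\,(z-z_Q),\qquad\chi(z)=\operatorname{dist}(z,\partial Q)/a,$$
on these squares, and no error elsewhere. This field is $\ell$-Lipschitz, and $|\zeta|\le\ell a/4\le\ell e^{-cN\ell}$.

The function $\chi$ is concave on $Q$, and $\chi(z_Q)\ge\frac14$. A point with $\chi\ge0.01$ therefore keeps this property, and its distance to $z_Q$ shrinks by a factor of at most $1-\ell/200$ per step. Such points fill at least 96% of $Q$.

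The dynamics after the wait have Lipschitz constant at most $\exp((A_0+1)M+(\pi+1)/\sigma)$. Since $M\ge1/\sigma$, a large absolute $C_2$ makes all these points end within distance $1$ of the line $x=0$. They miss the goal, and $0.95\cdot0.96>0.9$.

*Part 3.* Without errors, the sampling policy has marginals $p_k$, by induction. Let the errors have size at most $\epsilon=\sigma/N^2$. They may depend on the past and on the current sample. For a given initial state and sequence of samples, the perturbed and unperturbed states at step $k$ differ by at most $k\epsilon$.

Since $|\nabla U|\le1/\sigma$, the two conditional laws of the next sample have likelihood ratio at most $e^{2k\epsilon/\sigma}$. The laws of the whole sequence thus have ratio at most $e^{N^2\epsilon/\sigma}=e$. The failure probability is at most $e\Pr(\sigma|Z|>\pi/2-\sigma)$, which is at most $Ce^{-1/\sigma}$ by (2). ∎

## C Related work

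The principle that conditional mean velocities preserve marginals is classical [4, 23] and underlies flow matching [5]. The closest work is the streaming flow policy of Jiang et al. [6]. It applies the principle to Gaussian tubes around demonstrations, and matches marginals when the field is integrated exactly in action space. Part 1 of Proposition 2 uses this construction with exponential tails. Elamvazhuthi [7] uses the continuity equation to turn random open-loop controls into feedback laws. Phaseformer [8] reports that randomized starts, a phase input and a score regularizer let a deterministic policy overcome mode averaging. Theorem 1 adds a guarantee for finite data, finite chunks and unknown nonlinear dynamics, with an optimal rate and no need for a clock.

Block et al. [13] prove guarantees for generative cloning, given stabilizing controllers. Simchowitz et al. [14] show that errors can compound exponentially even for deterministic experts. This is consistent with Theorem 1, whose bound is informative only when the states are diffuse at scale $\sigma$. Bridge-mass lower bounds for a single sampling step appear in [1, 15, 16]. That a continuous decision mechanism can only make prolonged indecision improbable is Lamport's Buridan principle [17].

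Several tools are borrowed. Formula (1) is the Nadaraya–Watson estimator, and Lemma 1 adapts the standard occupation-measure argument for Markov chains. The bias bound is a form of the Friedrichs commutator lemma used by DiPerna and Lions [9]. One-step density ratios are used for diffusion samplers in [10], which also shows that small score errors alone do not control total variation. Maximal-function estimates for Sobolev flows go back to [11] and its predecessors, and Cortopassi [12] obtains logarithmic Wasserstein rates for an Euler scheme in that setting. Proposition 3 combines Pierrehumbert's random sine shears [18] with the idea of steering chaos by small perturbations [19].
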